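# List-Decoding Theorem for Binary and Ternary Images of Generalized Reed-Solomon Codes in Random Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ma proved that the $p$-ary images of generalized Reed-Solomon (RS) codes achieve the symmetric capacity of memoryless channels, whatever the size $p$ of the sub-field. In this paper, we ask for which $p$ there is a corresponding theorem for worst-case errors. We expand each code symbol in its own independent random basis. For $p\in\{2,3\}$, we prove that the image of every generalized RS code of rate at most $1-h_p(\rho)-\epsilon$ over a sufficiently large field is, with high probability, list decodable from a fraction $\rho$ of errors with list size $O_\rho(1/\epsilon)$. The evaluation points are arbitrary, and $O_\rho(1/\epsilon)$ random multipliers per symbol can replace the random bases. For every $p\ge4$, the statement holds when $\rho$ is small but fails in general: at certain rates below capacity, the codes of length $n=p^m-1$ have lists of size $\Omega(n)$ for every choice of multipliers and bases. The corresponding statement for worst-case erasures fails even for $p=2$. The results are combinatorial and do not include an efficient decoder.

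## I. Introduction

A generalized RS code is defined over a large field $\mathbb F_q$, $q=p^m$, but is usually transmitted over the sub-field $\mathbb F_p$. Zheng and Ma [1] showed that, with random multipliers and a random shift, the resulting $p$-ary images achieve the symmetric capacity. Their simulations concentrate on $p=2$ and $p=3$, but their theorem treats all $p$ alike. This suggests a question: for which sub-fields does a coding theorem hold when an adversary chooses the errors? The benchmark for a fraction $\rho$ of errors is the list-decoding capacity $1-h_p(\rho)$. Random linear codes come within $\epsilon$ of it with list size $O(1/\epsilon)$ over every fixed field [2].

Scaling a symbol before expanding it is a special change of basis. We allow general changes of basis, and find that capacity is achieved with bounded lists, for all generalized RS codes and all radii, exactly when $p\in\{2,3\}$. The obstruction for the other sub-fields is the inequality $p-1>2\ln p$.

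An image in random bases is a concatenated code with independent inner codes of rate one. Thommesen [3] proved that RS codes with independent random inner codes meet the Gilbert-Varshamov bound; see [4] for later work. The closest result to ours is due to Guruswami and Rudra [5]. They reached list-decoding capacity over every fixed field with folded RS outer codes, with a list-size bound that grows with the length, and with random outer codes, with a constant bound. Their argument uses the list recoverability of the outer code.

That property is not available for an arbitrary RS code. At the symbol level, list decoding up to capacity is known for random evaluation points [6], [7] and, with polynomial lists, over sufficiently large prime fields [8]. In small characteristic, however, full-length RS codes have large lists [9]–[11]. We prove that the minimum distance of the outer code nevertheless suffices over $\mathbb F_2$ and $\mathbb F_3$. The main tool is an entropy inequality for differences of random pairs from a list.

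Our contributions are the following.

- **Coding theorem:** For $p\in\{2,3\}$, the image in random bases of any linear maximum distance separable (MDS) code over a sufficiently large field achieves list-decoding capacity with list size $O_\rho(1/\epsilon)$, with high probability. For any other $p$, this holds when $h_p(\rho)>2p\rho/(p-1)$.
- **Converse:** For every $p\ge4$, there are rates below capacity at which no choice of multipliers and bases gives bounded lists to the codes of length $q-1$.
- **Erasures:** No binary image of a code of length $q-1$ and rate $0.59$ has bounded lists for a fraction $0.4$ of worst-case erasures. Hence the coding theorem does not follow from local similarity to random linear codes, the route taken for other ensembles in [12], [13].

Section II gives the model and states the results. Section III proves the coding theorem, Section IV proves the two negative results, and Section V concludes.

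*Notation:* Logarithms, entropies $H$ and divergences $\mathrm{KL}$ are to base $p$, and $\lambda=\ln p$. We write $h_p(\rho)=\rho\log(p-1)-\rho\log\rho-(1-\rho)\log(1-\rho)$ and $t^+=\max\{t,0\}$. The $i$-th component of $\boldsymbol c$ is $\boldsymbol c[i]$. Spans $\langle\cdot\rangle$, affine hulls and dimensions of subspaces are over $\mathbb F_p$. We use the variational inequality
$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi p^{f}.\tag{1}$$

## II. The System Model and the List-Decoding Theorem

### A. Images of Generalized RS Codes

Let $p$ be a prime power and $q=p^m$. A generalized RS code $\mathscr C[n,k]$ consists of the vectors $(a_if(x_i))_{0\le i<n}$ with $f\in\mathbb F_q[x]$ and $\deg f<k$, where the points $x_i$ are distinct and the multipliers $a_i$ are nonzero. Given $\mathbb F_p$-linear maps $\psi_i:\mathbb F_q\to\mathbb F_p^m$, the image of a codeword is
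$$\psi(\boldsymbol c)=(\psi_i(\boldsymbol c[i]))_{0\le i<n}\in\mathbb F_p^N,\qquad N=nm.$$
An invertible $\psi_i$ is the expansion in some basis.

We call a random linear map *$T$-uniform* if it sends any $t\le T$ linearly independent elements to any $t$ prescribed vectors with probability at most $4q^{-t}$. There are two main examples.

1. *A random basis* is $T$-uniform for every $T$, because $\prod_{j<t}(q-p^j)>q^t/4$ for $t\le m$.
2. *$T$ random multipliers.* Expand $\sum_{s<T}a_s\beta^{p^s}$ in a fixed basis, where the $a_s\in\mathbb F_q$ are independent and uniform. This map of $\beta$ is $T$-uniform, because the Moore matrix of linearly independent elements is nonsingular. Linearized polynomials are used for the same purpose in [13].

The single nonzero multiplier of [1] is $1$-uniform. We omit the shift used there, since it does not affect list sizes.

### B. System Model

An adversary changes at most $\rho N$ digits of $\psi(\boldsymbol c)$, and the receiver lists all codewords whose images are within that distance of the received word. The image is *$(\rho,L)$-list decodable* if $\psi$ is injective on $\mathscr C$ and no such list has more than $L$ members.

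**Theorem 1.** *Let $0<\rho<1-1/p$, and suppose that $p\in\{2,3\}$ or that $h_p(\rho)>2p\rho/(p-1)$. There are $A,\gamma>0$, depending only on $p$ and $\rho$, with the following property. Let $\epsilon>0$, $L=\lceil A/\epsilon\rceil$ and $m\ge m_0(p,\rho,\epsilon)$. Let $\mathscr C[n,k]$ be any linear MDS code over $\mathbb F_{p^m}$, such as a generalized RS code, with*
$$k/n\le1-h_p(\rho)-\epsilon .$$
*If $\psi_0,\dots,\psi_{n-1}$ are independent and $L$-uniform, then the image is $(\rho,L)$-list decodable with probability at least $1-p^{-\gamma N/4}$.*

**Theorem 2.** *For every prime power $p\ge4$, there are $\rho\in(0,1-1/p)$, $R<1-h_p(\rho)$ and $a>0$ such that the following holds for all large $m$. For every generalized RS code of length $n=q-1$ and dimension $k\ge Rn$, and all invertible maps $\psi_i$, some ball of radius $\rho N$ contains the images of at least $an$ codewords.*

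**Theorem 3.** *Let $p=2$ and let $m$ be large. For every generalized RS code of length $n=q-1$ and dimension $k\ge0.59n$, and all invertible maps $\psi_i$, there is a pattern of at most $0.4N$ erasures that makes $q$ codewords indistinguishable.*

In comparison, random binary linear codes of any fixed rate below $0.6$ have bounded lists for $0.4N$ erasures with high probability [14].

## III. Proof of the List-Decoding Theorem

Throughout this section,
$$h=h_p(\rho),\qquad r=1-k/n\ge h+\epsilon,\qquad \theta=1-\frac{p\rho}{p-1}\in(0,1).$$
We use only that $\mathscr C$ is $\mathbb F_p$-linear and that any $k$ symbols determine a codeword.

We attach to each list a divergence, which measures how atypically the maps $\psi_i$ act on it. A union bound gives an upper bound on the divergence, and closeness to a received word gives a lower bound. Comparing them shows that a long list cannot be controlled by a few of its members. A greedy argument then gives the list size $O(1/\epsilon)$.

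### A. The Divergence of a Subcode

For an $\mathbb F_p$-subspace $W\subseteq\mathscr C$, let $W[i]=\{\boldsymbol w[i]:\boldsymbol w\in W\}$. Each of the $m$ digits of $\psi_i$ is a linear functional on $W[i]$. Let $\mu_{W,i}$ be the empirical distribution of these $m$ functionals, and define
$$\mathrm{rk}(W)=\frac1n\sum_i\dim W[i],\qquad D(W)=\frac1n\sum_i\big(\dim W[i]-H(\mu_{W,i})\big).$$
The $i$-th term of $D(W)$ is the divergence of $\mu_{W,i}$ from the uniform distribution. By data processing, $D(W)\le D(W')$ when $W\subseteq W'$. For a set $\Lambda$ of codewords, let $W(\Lambda)$ be the span of its differences, and write $D(\Lambda)=D(W(\Lambda))$.

Let $u(\boldsymbol w|W)=\mathrm{rk}(W+\langle\boldsymbol w\rangle)-\mathrm{rk}(W)$. This is the fraction of positions with $\boldsymbol w[i]\notin W[i]$, and it does not increase as $W$ grows. Counting such positions is an idea from [5], which we combine with the method of types.

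**Lemma 1.** *Fix $T$ and $\eta>0$, let $m\ge m_0(p,T,\eta)$, and let the $\psi_i$ be independent and $T$-uniform. With probability at least $1-p^{-\eta N/2}$, every sequence $\boldsymbol w_1,\dots,\boldsymbol w_t\in\mathscr C$ whose span has dimension at most $T$ satisfies*
$$D(W_t)\le\sum_{j=1}^t\big(u(\boldsymbol w_j|W_{j-1})-r\big)^++\eta,\qquad W_j=\langle\boldsymbol w_1,\dots,\boldsymbol w_j\rangle.\tag{2}$$

*Proof.* Deleting a vector $\boldsymbol w_j\in W_{j-1}$ changes neither side, so assume $t\le T$. Fix $t$ and the sets $F_j=\{i:\boldsymbol w_j[i]\notin W_{j-1}[i]\}$, in at most $T2^{Tn}$ ways, and put $u_j=|F_j|/n$.

Given its predecessors, we specify $\boldsymbol w_j$ on $k$ positions, taking as many as possible outside $F_j$. Each position outside $F_j$ allows at most $p^T$ symbols. Hence there are at most
$$p^{Tn}q^{(k-n+|F_j|)^+}=p^{Tn}p^{N(u_j-r)^+}$$
choices for $\boldsymbol w_j$.

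Now fix the sequence and let $d=\dim W_t[i]$. The images of a basis of $W_t[i]$ form a $d\times m$ matrix, which takes each value with probability at most $4p^{-dm}$. There are at most $(m+1)^{p^T}$ empirical distributions $\mu$ of its columns, each shared by at most $p^{mH(\mu)}$ matrices. By independence,
$$\Pr\{D(W_t)>z\}\le\big(4(m+1)^{p^T}\big)^np^{-Nz}.$$
Thus (2) fails for some sequence with probability at most $\big(4T2^Tp^{T^2}(m+1)^{p^T}\big)^np^{-\eta N}$. This is at most $p^{-\eta N/2}$ for large $m$. ∎

### B. An Entropy Inequality for Random Pairs

Call $b$ *admissible* if $b=2$, or if $p\in\{2,3\}$ and $0\le b\le1$.

**Lemma 2.** *Under the hypothesis of Theorem 1, some admissible $b$ satisfies*
$$\gamma:=b\theta-b^2/4-(1-h)>0.$$

*Proof.* For $b=2$, the inequality is exactly $h>2p\rho/(p-1)$. It remains to treat $p\in\{2,3\}$. Write $C(\theta)=1-h$ as a function of $\theta$. For every $p$,
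$$C(0)=C'(0)=0,\qquad C(1)=1,\qquad \lambda C''(\theta)=\frac{p-1}{(1+(p-1)\theta)(1-\theta)}.\tag{3}$$
On $[0,1/2]$, the last expression is at most $4/3<2\ln2$ for $p=2$, and at most $2<2\ln3$ for $p=3$. Therefore $C(\theta)<\theta^2$ on $(0,1/2]$, where we take $b=2\theta$.

Next, $C(3/4)$ equals $1-h_2(1/8)=0.456\ldots$ or $1-h_3(1/6)=0.484\ldots$, both less than $1/2$. By convexity, $C(\theta)<\theta-1/4$ on $[1/2,3/4]$ and $C(\theta)<2\theta-1$ on $[3/4,1)$. We take $b=1$ and $b=2$, respectively. ∎

We fix this $b$ and $\gamma$. Since $b\theta-b^2/4\le\theta^2<1$, we have $\gamma<h$.

**Lemma 3.** *Let $Z,Z'$ be independent and identically distributed in a finite-dimensional $\mathbb F_p$-space $U$, and let $V=Z-Z'$. For $\xi$ in the dual space $U^*$, define $x(\xi)\in[0,1]$ by*
$$\max_{a\in\mathbb F_p}\Pr\{\xi(Z)=a\}=1/p+(1-1/p)\,x(\xi).$$
*For any distribution $\pi$ on $U^*$, put $P(v)=\max_a\pi\{\xi:\xi(v)=a\}$. Then, for admissible $b$,*
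$$\log\mathbb E_\pi p^{bx(\xi)}-\mathbb E\log P(V)\le1+b^2/4.\tag{4}$$

*Proof.* Let $\nu(\xi)=\Pr\{\xi(V)\ne0\}$. Given the largest probability of $\xi(Z)$, its collision probability is smallest when the other $p-1$ probabilities are equal. This gives
$$\nu(\xi)\le(1-1/p)(1-x(\xi)^2).\tag{5}$$

*Case 1: $p\le3$ and $b\le1$.* By convexity, $-\log P\le(1-P)/(1-1/p)$ on $[1/p,1]$. Also $1-P(v)\le\pi\{\xi(v)\ne0\}$. With (5), we obtain
$$-\mathbb E\log P(V)\le1-\mathbb E_\pi x^2.\tag{6}$$
Put $s=b/2$ and $f(x)=\ln(1+\lambda(x^2-s^2))-2\lambda s(x-s)$. Then $f(s)=0$ and
$$f'(x)=\frac{2\lambda(x-s)\big(1-\lambda s(x+s)\big)}{1+\lambda(x^2-s^2)}.$$
Since $\lambda s(x+s)\le\frac34\ln3<1$, we have $f\ge0$ on $[0,1]$. Equivalently, $p^{bx}\le p^{2s^2}(1+\lambda(x^2-s^2))$. Taking expectations and using $1+t\le e^t$ gives $\log\mathbb E_\pi p^{bx}\le s^2+\mathbb E_\pi x^2$. Adding (6) proves (4).

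*Case 2: $b=2$.* Let $g(t)=(p^{1-t}-1)/(p-1)$. It suffices to prove
$$p^{-2(1-x(\xi))}\le g(\nu(\xi))\quad\text{and}\quad\log\mathbb E_\pi g(\nu(\xi))\le\mathbb E\log P(V).\tag{7}$$

The Kearns-Saul inequality [15] states that a Bernoulli variable $X$ of mean $a$ satisfies $\mathbb Ee^{t(X-a)}\le e^{\kappa_at^2/4}$ for all real $t$. Here $\kappa_a=(1-2a)/\ln\frac{1-a}{a}$ and $\kappa_{1/2}=1/2$. For $a=1-1/p$, we have $\kappa_a\le a/\lambda$, because $(z-1)/\ln z$ is increasing. Taking $t=-2\lambda(1-x)$ and using (5), we get
$$1/p+a\,p^{-2(1-x)}\le p^{-a(1-x^2)}\le p^{-\nu}.$$
This rearranges to the first inequality in (7).

For the second, realize $V$ as $v(t)$, with $t$ uniform on $[0,1)$, so that $\tau(t)=-\log P(v(t))\in[0,1]$ is a nonincreasing step function. Let $\sigma$ be the probability measure on $[0,1)$ with the decreasing density $-g'$. The set $\{t:\xi(v(t))=0\}$ has length $1-\nu(\xi)$, so its $\sigma$-measure is at least $g(\nu(\xi))$. Averaging over $\xi$ gives
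$$\mathbb E_\pi g(\nu(\xi))\le\int p^{-\tau}\,d\sigma.$$
The functional $\tau\mapsto\log\int p^{-\tau}d\sigma$ is convex by Hölder's inequality. At the indicator of $[0,s)$, its value is $\log\big((1-g(s))/p+g(s)\big)=-s$. Our $\tau$ is a convex combination of such indicators with $0\le s\le1$. Hence the value at $\tau$ is at most $-\int_0^1\tau\,dt=\mathbb E\log P(V)$. ∎

The next lemma iterates (4). It was suggested by Samorodnitsky's inequality [16], which bounds a weight enumerator by the expected rank of a random set of coordinates. Here we need a fixed number of samples and no additive loss.

**Lemma 4.** *Let $\Lambda$ be a nonempty set of codewords whose images are within distance $\rho N$ of a word $\boldsymbol y$. Let $\boldsymbol V_1,\dots,\boldsymbol V_J$ be independent, each the difference of two independent uniform elements of $\Lambda$. Then*
$$D(\Lambda)\ge\mathbb E\,\mathrm{rk}\langle\boldsymbol V_1,\dots,\boldsymbol V_J\rangle-J(h-\gamma).$$

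*Proof.* Fix $\boldsymbol c^*\in\Lambda$ and a position $i$. We use Lemma 3 with $U=W(\Lambda)[i]$ and $Z=\boldsymbol c[i]-\boldsymbol c^*[i]$, where $\boldsymbol c$ is uniform in $\Lambda$.

Define affine spaces $U^*=\mathcal K_0\supseteq\dots\supseteq\mathcal K_J$ as follows. Let $\pi_j$ be the distribution on $\mathcal K_{j-1}$ proportional to $p^{(J-j)bx(\xi)}$. Let $\mathcal K_j$ consist of those $\xi\in\mathcal K_{j-1}$ for which $\xi(\boldsymbol V_j[i])$ takes its most likely value under $\pi_j$, with ties broken by a fixed rule. Put
$$\Sigma_j=\sum_{\xi\in\mathcal K_j}p^{(J-j)bx(\xi)}.$$
With $P$ defined from $\pi_j$, we have $\Sigma_{j-1}/\Sigma_j=\mathbb E_{\pi_j}p^{bx}/P(\boldsymbol V_j[i])$. Since $\pi_j$ depends only on $\boldsymbol V_1,\dots,\boldsymbol V_{j-1}$, Lemma 3 gives
$$\log\Sigma_0\le\mathbb E\log\Sigma_J+J(1+b^2/4).$$

Here $\log\Sigma_J=\dim U-\dim\langle\boldsymbol V_1[i],\dots,\boldsymbol V_J[i]\rangle$. For $\mu=\mu_{W(\Lambda),i}$, inequality (1) gives $\log\Sigma_0\ge H(\mu)+Jb\,\mathbb E_\mu x$. Therefore
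$$\dim U-H(\mu)\ge\mathbb E\dim\langle\boldsymbol V_1[i],\dots,\boldsymbol V_J[i]\rangle-J\big(1+b^2/4-b\,\mathbb E_\mu x\big).$$
At each digit, the most frequent value among the images is at least as frequent as the value in $\boldsymbol y$. Thus the average of $\mathbb E_\mu x$ over $i$ is at least $\theta$. Averaging over $i$ and using $1+b^2/4-b\theta=h-\gamma$ completes the proof. ∎

### C. Long Lists Have Large Divergence

To compare Lemmas 1 and 4, we pass to a sub-list in which all sequences of disjoint pairs have nearly the same rank.

**Lemma 5.** *Given an even integer $M$, an integer $T\ge M$ and $\zeta>0$, every subset of $\mathbb F_q^n$ of size at least $L_1(p,M,T,\zeta)$ has a subset of size $T$ with the following property. For each $j\le M/2$, the quantity*
$$\mathrm{rk}\langle\boldsymbol c_1-\boldsymbol c_2,\dots,\boldsymbol c_{2j-1}-\boldsymbol c_{2j}\rangle$$
*varies by at most $\zeta$ over all tuples $(\boldsymbol c_1,\dots,\boldsymbol c_M)$ of distinct elements of that subset.*

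*Proof.* For a subspace $\mathcal Q\subseteq\mathbb F_p^M$, let $F_{\mathcal Q}(\boldsymbol c_1,\dots,\boldsymbol c_M)$ be the fraction of positions $i$ at which $\sum_la_l\boldsymbol c_l[i]=0$ for all $\boldsymbol a\in\mathcal Q$. The space of all relations at a position determines the dimensions there. By Möbius inversion, the ranks in the statement are linear combinations of the $F_{\mathcal Q}$, with coefficients depending only on $p$, $M$ and $j$. It therefore suffices to make each $F_{\mathcal Q}$ vary arbitrarily little.

Order the given set and partition $[0,1]$ into intervals of length $\zeta'$. Color each $M$-subset by the intervals containing the values of all $F_{\mathcal Q}$ on all its orderings. Ramsey's theorem gives a monochromatic sequence of any prescribed length. On this sequence, $F_{\mathcal Q}$ lies in an interval that depends only on the order pattern of its arguments. We remove the dependence on the pattern by a finite form of the stability of inner products [17].

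Consider two patterns that differ by exchanging two arguments adjacent in the order. Fix the other $M-2$ arguments, leaving a run of $2^{d+1}$ elements for the two free arguments $\boldsymbol c,\boldsymbol c'$, where $d>4/\zeta'^2$. At position $i$, the relations in $\mathcal Q$ say that a function of $\boldsymbol c[i]$ equals a function of $\boldsymbol c'[i]$. Concatenate the indicator vectors of these function values over all $i$ and scale by $n^{-1/2}$. This expresses $F_{\mathcal Q}$ as a Euclidean inner product $f(\boldsymbol c)\cdot f'(\boldsymbol c')$ of unit vectors.

Suppose that the intervals of the two patterns are more than $\zeta'$ apart. Divide the $2^d$ odd-indexed elements of the run into dyadic blocks. An even-indexed element $\boldsymbol c'$ separates the two halves of each block. Taking the inner product with $f'(\boldsymbol c')$ shows that the means of $f$ on the two halves differ in norm by at least $\zeta'$. By the parallelogram law, the average squared norm of a block mean increases by at least $\zeta'^2/4$ at each of the $d$ levels. This is impossible, since it never exceeds one.

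Any two patterns are joined by at most $M^2/2$ such exchanges. Hence $F_{\mathcal Q}$ varies by at most $(M^2+1)\zeta'$, and we choose $\zeta'$ small enough. ∎

From now on, assume that the event of Lemma 1 holds with $T=L$ and $\eta=\gamma/2$. Let $\Lambda_0$ be a set of at most $L+1$ codewords whose images are within distance $\rho N$ of a word $\boldsymbol y$. Then (2) applies to every sequence in $W(\Lambda_0)$.

**Lemma 6.** *For every $D_0>0$ there is $L_0(D_0)$, depending only on $p$, $\rho$ and $D_0$, such that every $\Lambda\subseteq\Lambda_0$ with $|\Lambda|\ge L_0(D_0)$ has $D(\Lambda)>D_0$.*

*Proof.* Set
$$J_1=\lceil D_0/\gamma\rceil+1,\quad M=2J_1+2,\quad T_1=\lceil16J_1^3/\gamma\rceil,\quad \zeta=\gamma/(8T_1).$$
If $\Lambda$ is large enough, Lemma 5 gives a subset of size $M+T_1$. Split it into a tuple $(\boldsymbol c_1,\dots,\boldsymbol c_M)$ and a set $\Lambda'$ of size $T_1$. Put $\boldsymbol w_j=\boldsymbol c_{2j-1}-\boldsymbol c_{2j}$ and $a_j=\mathrm{rk}\langle\boldsymbol w_1,\dots,\boldsymbol w_j\rangle$, with $a_0=0$.

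Let $J\le J_1$ be the largest index such that $a_j-a_{j-1}\ge r$ for all $j\le J$. The minimum distance of $\mathscr C$ gives $a_1>r$, so $J\ge1$. Apply Lemma 4 to $\Lambda'$. The $2J$ sampled codewords are distinct except with probability at most $2J^2/T_1$. Since $h<r$,
$$D(\Lambda')\ge a_J-\zeta-2J^3/T_1-J(r-\gamma)\ge a_J-Jr+(J-\tfrac14)\gamma.\tag{8}$$
If $J=J_1$, this exceeds $D_0$, because $a_J\ge Jr$. We are then done, since $D(\Lambda)\ge D(\Lambda')$.

Otherwise $a_{J+1}-a_J<r$. Apply (2) to $\boldsymbol w_1,\dots,\boldsymbol w_J$, followed by $T_1-1$ differences of distinct elements of $\Lambda'$ that span $W(\Lambda')$. The first $J$ terms contribute $a_J-Jr$. Each later vector has $u\le a_{J+1}+\zeta-a_J<r+\zeta$. Hence
$$D(\Lambda')\le a_J-Jr+T_1\zeta+\eta=a_J-Jr+\tfrac58\gamma,$$
which contradicts (8). ∎

### D. Free Sequences

Call the symbol $\boldsymbol c[i]$ *new* relative to a sequence $S$ of codewords if it lies outside the affine hull of $\{\boldsymbol s[i]:\boldsymbol s\in S\}$. Let $u(\boldsymbol c|S)$ be the fraction of new symbols. It equals $1$ for empty $S$, and otherwise equals $u(\boldsymbol c-\boldsymbol s|W(S))$ for any $\boldsymbol s\in S$.

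A sequence $S=(\boldsymbol c_1,\dots,\boldsymbol c_J)$ in $\Lambda_0$ is *free* if $u_j:=u(\boldsymbol c_j|\boldsymbol c_1,\dots,\boldsymbol c_{j-1})>r$ for all $j$. Its *closure* is
$$\mathrm{cl}(S)=\{\boldsymbol c\in\Lambda_0:u(\boldsymbol c|S)\le r\}.$$
For a nonempty free $S$, apply (2) to the differences $\boldsymbol c-\boldsymbol c_1$, first for $\boldsymbol c$ in $S$ and then for the rest of the closure. This gives
$$D(\mathrm{cl}(S))\le\sum_{j=2}^J(u_j-r)+\eta\le J.\tag{9}$$

Put $\kappa=-\log(1-\rho)$.

**Lemma 7.** *There are $\delta\in(0,1)$ and $B\ge1$, depending only on $p$ and $\rho$, such that every free sequence $S$ of length $J\ge1$ has the following properties.*

*(a) $J\le2/\epsilon$ and $\sum_j(1-u_j)\le2/\kappa$.*

*(b) There are sets $G_i\subseteq\mathbb F_q$ of size at most $BJ$ such that every $\boldsymbol c\in\mathrm{cl}(S)$ has $\boldsymbol c[i]\in G_i$ for at least $\delta n$ positions.*

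*Proof.* Let $\Lambda=\mathrm{cl}(S)$, $\rho_2=(1-1/p)(1-\theta^2)$ and $\rho_1=(\rho+\rho_2)/2$. Then $\rho<\rho_1<\rho_2<1-1/p$.

At position $i$, choose a digit $l$ uniformly, and let $e_i(\beta)=\psi_i(\beta)[l]-y_{i,l}$. This is a random affine function of $\beta$. Call a symbol in $\Lambda[i]=\{\boldsymbol c[i]:\boldsymbol c\in\Lambda\}$ *reliable* if $\Pr\{e_i(\beta)\ne0\}\le\rho_1$. Choose an affine basis $\mathcal B_i$ of $\Lambda[i]$ in three stages: the set $\mathcal B_i^0$ of those $\boldsymbol c_j[i]$ that are new relative to their predecessors, then a maximal extension $\mathcal B_i^1$ by reliable symbols, then any further symbols needed.

Let $Q$ be the distribution on $\mathbb F_p$ with mass $1-\rho$ at zero and $\rho/(p-1)$ elsewhere. The *reference law* makes the coordinates indexed by $\mathcal B_i$ independent, with law $Q$ on $\mathcal B_i^0$ and uniform otherwise. Let $\Delta_i$ be the divergence of the law of $(e_i(\beta))_{\beta\in\mathcal B_i}$ from the reference law.

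(a) We have $|\mathcal B_i|=\dim W(\Lambda)[i]+1$. The vector $(e_i(\beta))_{\beta\in\mathcal B_i}$ determines the $l$-th functional on $W(\Lambda)[i]$, so its entropy is at least $H(\mu_{W(\Lambda),i})$. Thus
$$\Delta_i\le\dim W(\Lambda)[i]-H(\mu_{W(\Lambda),i})+1-|\mathcal B_i^0|+\sum_{\beta\in\mathcal B_i^0}\mathbb E[-\log Q(e_i(\beta))].$$
The average of $|\mathcal B_i^0|$ is $\sum_ju_j$. For each $j$, the average over $i$ of $\mathbb E[-\log Q(e_i(\boldsymbol c_j[i]))]$ is at most $h$, because $\psi(\boldsymbol c_j)$ is within distance $\rho N$ of $\boldsymbol y$. Each term that is omitted because its symbol is not new is at least $\kappa$. Using (9) and $u_1=1$, we obtain
$$\frac1n\sum_i\Delta_i\le\eta-(J-1)r+Jh-\kappa\sum_j(1-u_j)\le2-\epsilon J-\kappa\sum_j(1-u_j).\tag{10}$$
Since $\Delta_i\ge0$, this proves (a).

(b) Put $\delta=(1-\rho/\rho_1)/2$. Let $G_i$ be the set of reliable symbols if $\Delta_i\le2/\delta$, and the empty set otherwise. By Markov's inequality, each $\boldsymbol c\in\Lambda$ has at least $2\delta n$ reliable symbols. By (10), at most $\delta n$ positions have $\Delta_i>2/\delta$. It remains to bound the size of a nonempty $G_i$.

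The reference law is a product, so $\Delta_i$ is at least the sum of the marginal divergences. Each symbol of $\mathcal B_i^1$ contributes at least $1-h_p(\rho_1)>0$. Hence $d=|\mathcal B_i^0\cup\mathcal B_i^1|\le J+O_{p,\rho}(1)$. Every $\beta\in G_i$ is an affine combination of these $d$ symbols, with a coefficient vector $\boldsymbol a_\beta\in\mathbb F_p^d$. Therefore $e_i(\beta)=\boldsymbol a_\beta\cdot\boldsymbol e$, where $\boldsymbol e$ lists the values of $e_i$ on these symbols.

We use the increasing-chain lemma of Guruswami, Håstad and Kopparty [2, Lemma 12], and follow their application of it. It states that every $\mathcal A\subseteq\mathbb F_p^d$ has a translate containing a sequence of
$$\ell\ge\frac12\log\frac{|\mathcal A|}{2(p-1)d}\tag{11}$$
vectors, each with at least two nonzero coordinates outside the supports of its predecessors. For $\mathcal A=\{\boldsymbol a_\beta:\beta\in G_i\}$, write this sequence as $\boldsymbol a_1+\boldsymbol z,\dots,\boldsymbol a_\ell+\boldsymbol z$.

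The law $Q$ is the mixture of the point mass at zero, with weight $\theta$, and the uniform law. Under the reference law, a combination of two coordinates with nonzero coefficients therefore takes any value with probability at most $1-\rho_2$. So, for fixed $t\in\mathbb F_p$, the event $(\boldsymbol a_j+\boldsymbol z)\cdot\boldsymbol e=t$ has probability at most $1-\rho_2$, conditionally on the coordinates in the earlier supports.

Let $Y$ count the $j$ with $\boldsymbol a_j\cdot\boldsymbol e=0$. Summing over the $p$ possible values $t$ of $\boldsymbol z\cdot\boldsymbol e$, we see that $p^{sY}$ has reference expectation at most $p(\rho_2+(1-\rho_2)p^s)^\ell$ for $s>0$. Under the actual law, $\mathbb EY\ge(1-\rho_1)\ell$. By (1),
$$\ell\big[s(1-\rho_1)-\log(\rho_2+(1-\rho_2)p^s)\big]\le\Delta_i+1\le2/\delta+1.$$
The bracket is positive for a small $s$ depending only on $p$ and $\rho$, because $\rho_1<\rho_2$. Thus $\ell=O_{p,\rho}(1)$, and (11) gives $|G_i|=O_{p,\rho}(J)$. ∎

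### E. Proof of Theorem 1

The event assumed above has probability at least $1-p^{-\gamma N/4}$. On this event, $\psi$ is injective on $\mathscr C$. Indeed, a nonzero codeword has relative weight $u>r$. If its image were zero, (2) would give $u\le u-r+\eta$, whereas $\eta<h<r$.

Define the following constants, which depend only on $p$ and $\rho$:
$$\chi=\frac{\delta^2}{256B},\quad L_2=L_0\Big(\frac{2/\kappa+1}{\chi}\Big),\quad J_0=4+\frac8{\kappa\chi},\quad A=2\max\Big\{L_0(J_0),\frac{16BL_2}{\delta^2}\Big\}.$$
Suppose, for a contradiction, that $|\Lambda_0|=L+1$.

*Step 1: each codeword has few close neighbors.* Each $\boldsymbol c\in\Lambda_0$ agrees in at least $\chi n$ symbols with fewer than $L_2$ members of $\Lambda_0$. Otherwise, take a maximal free sequence among those members. Its closure contains all of them, so its length $J'$ exceeds $(2/\kappa+1)/\chi$ by Lemma 6 and (9). At each position, at most one term agreeing with $\boldsymbol c$ is new. Hence $\sum_j(1-u_j)\ge J'\chi-1>2/\kappa$, contrary to Lemma 7(a).

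*Step 2: a densest closure.* Choose a nonempty free sequence $S$ maximizing $\omega=|\mathrm{cl}(S)|/|S|$. Put $\Lambda=\mathrm{cl}(S)$ and $J=|S|$. A maximal free sequence has closure $\Lambda_0$ and length at most $2/\epsilon$, so $\omega\ge A/2$. Lemma 6 and (9) then give $J>J_0$. Let $G_i$ be the sets given by Lemma 7(b) for $S$.

*Step 3: a greedy free sequence.* Starting from the empty sequence, we build a free sequence $S'$ of length $\lfloor J/2\rfloor$ in $\Lambda$. At each stage, any member of $\Omega=\Lambda\setminus\mathrm{cl}(S')$ may be appended. By the choice of $\omega$,
$$|\Omega|\ge|\Lambda|-\omega|S'|\ge|\Lambda|/2.$$
Call a symbol $\boldsymbol c[i]$ *covered* if it equals $\boldsymbol s[i]$ for some $\boldsymbol s\in S'$, and let $\mathrm{cov}(\boldsymbol c)$ be the fraction of covered symbols. The potential
$$\Phi=\sum_{\boldsymbol c\in\Lambda}\min\{\mathrm{cov}(\boldsymbol c),2\chi\}$$
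never decreases and is at most $2\chi|\Lambda|$.

If some $\boldsymbol c\in\Omega$ has $\mathrm{cov}(\boldsymbol c)\ge\chi$, we append it. Covered symbols are not new, so Lemma 7(a) allows at most $2/(\kappa\chi)$ steps of this kind.

Otherwise, each $\boldsymbol c\in\Omega$ has an uncovered symbol in $G_i$ at $\delta n/2$ or more positions. Let $a(\boldsymbol c,\boldsymbol c')$ be the fraction of positions at which $\boldsymbol c$ and $\boldsymbol c'$ share such a symbol. There are at most $nBJ$ pairs $(i,\beta)$ with $\beta\in G_i$, so the Cauchy-Schwarz inequality gives
$$\sum_{\boldsymbol c,\boldsymbol c'\in\Omega}a(\boldsymbol c,\boldsymbol c')\ge\frac{\delta^2|\Omega|^2}{4BJ}.$$
We append some $\boldsymbol c'\in\Omega$ with $\sum_{\boldsymbol c\in\Omega}a(\boldsymbol c,\boldsymbol c')\ge\delta^2\omega/(8B)$. For $\boldsymbol c\in\Omega$ with $a(\boldsymbol c,\boldsymbol c')<\chi$, the term of $\boldsymbol c$ in $\Phi$ rises by at least $a(\boldsymbol c,\boldsymbol c')$. By Step 1, fewer than $L_2$ members have $a(\boldsymbol c,\boldsymbol c')\ge\chi$. Thus $\Phi$ rises by at least
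$$\frac{\delta^2\omega}{8B}-L_2\ge\frac{\delta^2\omega}{16B}.$$

Since $J>J_0$, at least $J/4$ steps are of the second kind. At the end, $\Phi\ge\delta^2\omega J/(64B)=4\chi|\Lambda|$, a contradiction. Hence every list has at most $L$ members. ∎

## IV. Limits of the List-Decoding Theorem

In this section, the multipliers are absorbed into the invertible maps $\psi_i$.

### A. Sub-Fields with at Least Four Elements

We start from the subspace-polynomial lists of [9], [10], which meet the Johnson bound at the symbol level. We show that their nonzero error values are so spread out that no choice of bases can make many of them heavy.

*Proof of Theorem 2.* By (3), as $\theta\to0$,
$$\frac{C(\theta)}{\theta^2}\to\frac{p-1}{2\ln p},$$
and this limit exceeds one for $p\ge4$. Choose $j\ge1$ such that $\alpha=p^{-j}$ satisfies $C(\alpha)>\alpha^2$. Then choose $\theta\in(0,\alpha)$ and $R$ with $\alpha^2<R<C(\theta)$, and put $\rho=(1-1/p)(1-\theta)$.

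There are at least $p^{j(m-j)}$ subspaces $U\subseteq\mathbb F_q$ of codimension $j$. Each polynomial $P_U(x)=\prod_{z\in U}(x-z)$ is monic of degree $p^{m-j}$ and contains only monomials of the form $x^{p^s}$. By the pigeonhole principle, $M\ge p^{-j^2}q$ of them share their $j-1$ coefficients with $m-2j<s<m-j$. Write these polynomials as $P_U=g-f_U$, where $g$ is common and $\deg f_U\le\alpha^2q<k$. The $f_U$ give distinct codewords. The received word will be $\boldsymbol y=(\psi_i(g(x_i)))_i$.

Let $M(x,z)$ count the chosen $U$ with $P_U(x)=z$. Two distinct $P_U$ agree at no more than $\alpha^2q$ points, and each has $\alpha q$ roots. Summing over $x\in\mathbb F_q$ and using Cauchy-Schwarz for the second bound, we get
$$\sum_{x,z}M(x,z)^2\le Mq+M^2\alpha^2q,\qquad\sum_xM(x,0)^2\ge M^2\alpha^2q.$$
Consequently,
$$\sum_x\sum_{z\ne0}M(x,z)^2\le Mq.\tag{12}$$

Choose $s>0$ with $(1-\alpha)(1-1/p+s)<\rho$. Call $z$ *heavy* at position $i$ if $\psi_i(z)$ has weight greater than $(1-1/p+s)m$. Zero is not heavy. Since $\psi_i$ is a bijection, Hoeffding's inequality shows that at most $qe^{-2s^2m}$ symbols are heavy at each position. By (12) and Cauchy-Schwarz, the number of pairs $(U,i)$ with $P_U(x_i)$ heavy is at most
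$$\big(Mq\cdot q^2e^{-2s^2m}\big)^{1/2}\le Mq\,p^{j^2/2}e^{-s^2m}=o(Mq).$$
Hence at least $M/2$ of the $U$ have only $o(q)$ heavy positions. For each of them, the image of the codeword of $f_U$ differs from $\boldsymbol y$ in at most
$$(1-\alpha)q\,(1-1/p+s)m+o(N)\le\rho N$$
digits. All estimates are uniform in the $\psi_i$, so the theorem holds with $a=p^{-j^2}/2$. ∎

**Example 1.** For $p=4$, one can take $j=2$, since $C(1/16)=0.00406\ldots>1/256$. For $p=5$, one can take $j=1$, since $C(1/5)=0.0427\ldots>1/25$. For $p\in\{2,3\}$, no $j$ works, since $C(\theta)<\theta^2$ on $(0,1/2]$.

### B. Binary Erasures

*Proof of Theorem 3.* The polynomials of degree less than $k-q/2$ give a binary linear code of rate at least $0.09-o(1)$. By the first linear programming bound [18], a binary code of relative distance at least $0.4$ has rate at most
$$h_2\big(1/2-\sqrt{0.24}\big)+o(1)<0.082+o(1).$$
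Hence some nonzero $g$ of degree less than $k-q/2$ has an image of weight at most $0.4N$. Erase the support of this image.

Let $\mathrm{Tr}$ be the trace polynomial from $\mathbb F_q$ to $\mathbb F_2$, which has degree $q/2$. The $q$ polynomials $g(x)\mathrm{Tr}(\beta x)$, $\beta\in\mathbb F_q$, are distinct and have degree less than $k$. At $x_i$, each takes the value $0$ or $g(x_i)$. All their images therefore vanish outside the erased positions. ∎

## V. Conclusions

The size of the sub-field, which plays no role in the coding theorem for memoryless channels, is decisive for worst-case errors. In independent random bases, the images of all generalized RS codes over large fields achieve list-decoding capacity at every radius with bounded lists if and only if $p\in\{2,3\}$. In these two cases the list size is $O_\rho(1/\epsilon)$, although the implied constant comes from Ramsey's theorem and is very large.

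Two questions are left open. Theorem 1 needs $O_\rho(1/\epsilon)$ multipliers per symbol, and we do not know whether the single multiplier of [1] suffices. Theorem 2 rules out lists of size $o(n)$, and we do not know whether polynomial lists suffice for $p=4$.
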